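# Nonparametric estimation of causal mediation effects with optimal remainders and uniformly valid inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal mediation analysis asks how much of a treatment effect is transmitted by an intermediate variable. Efficient estimators of natural effects are known to equal an average of the efficient influence function up to $o_p(N^{-1/2})$. This says little when mediation is weak, because the influence function of the indirect effect is then close to zero. We propose a debiased form of the calibration estimator of Chan, Imai, Yam and Zhang (2016). Its remainder has the smallest possible order over Hölder classes, for every pair of smoothness indices whose sum exceeds half the dimension $d$. With a corrected variance estimator, the studentized statistic is asymptotically standard normal uniformly over the model, including laws at which the efficiency bound $V$ is zero. For common smoothness $s>d/4$, we obtain confidence intervals with length of order $\sqrt{V/N}+N^{-4s/(4s+d)}$. No honest interval is shorter in order at any interior law with smooth treatment and mediator models.

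## 1. Introduction

Studies of causal mechanisms commonly split a treatment effect into natural direct and indirect effects (Robins and Greenland, 1992; Pearl, 2001). The difficult ingredient is the cross-world mean $\theta_0=\mathbb E\,Y(1,M(0))$, whose efficient influence function was derived by Tchetgen Tchetgen and Shpitser (2012). Chan, Imai, Yam and Zhang (2016), hereafter CIYZ, proved that two-step calibration attains the efficiency bound without parametric models. Their main theorem requires more than $19d$ derivatives of the weight function, where $d$ is the combined dimension of the covariates and the mediator.

Later work has obtained efficiency through machine learning (Farbmacher et al., 2022) and other balancing schemes (Liu and Ghassami, 2024; Kawato, 2025). Xu, Liu and Liu (2022) need common smoothness $s>d/2$. For the simpler problem of a mean with missing data, higher-order influence functions reach the sharp condition $s>d/4$ (Robins et al., 2008, 2009; Liu et al., 2017). Newey and Robins (2018) give fast upper bounds on the remainder for such functionals of a single regression.

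An $o_p(N^{-1/2})$ remainder justifies inference only if the efficiency bound $V$ stays away from zero. For the indirect effect, $V=0$ when the treatment does not affect the mediator and the mediator does not affect the mean outcome. This degeneracy has been studied in parametric models (Miles and Chambaz, 2021; He, Song and Xu, 2024; Bei and Navjeevan, 2026) and sparse linear models (Lin et al., 2023). Tan, Li and Xue (2026) test for no indirect effect in nonlinear models under conditions specific to each regime. To our knowledge, neither the optimal remainder nor the optimal interval length near $V=0$ has been determined for nonparametric mediation.

In this article we strengthen the main theorem of CIYZ in three ways.

1. We replace $o_p(N^{-1/2})$ by an explicit rate $\varrho_N$ and prove that no estimator has a smaller order of remainder. Under the smoothness assumed by CIYZ, our remainder is $O_p(N^{-7/8})$.
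2. We prove a studentized central limit theorem that is uniform over the model and needs no lower bound on $V$.
3. We give intervals with length of order $\sqrt{V/N}+\varrho_N$. For equal smoothness indices, we prove that this order is optimal law by law.

Several of our tools have earlier sources. The debiasing iteration is a version of the series expansion of an inverse Gram matrix used by Liu et al. (2017). Normal limits for quadratic statistics of growing dimension appear in Hall (1984) and Robins et al. (2016). The double counting that our variance estimator removes was noted by Goodman (1960), Efron and Stein (1981), and Cattaneo, Crump and Jansson (2014); see also Le Minh (2026) on uniform inference for U-statistics. Our lower bounds use random-sign perturbations in the manner of Robins et al. (2009).

Section 2 develops the estimator, its expansion and its variance estimator. Section 3 treats the optimality of confidence intervals, and Section 4 concludes. Longer proofs are in the Appendix.

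## 2. The Proposed Methodology

We first write the target approximately as an inner product of two vectors. We then estimate the two vectors, almost without bias, from independent groups of observations.

### 2.1. The framework

We observe $N$ independent copies of $(T,X,M,Y)$, with treatment $T\in\{0,1\}$, covariates $X\in[0,1]^{d_1}$, mediator $M\in[0,1]^{d_2}$ and outcome $Y$. Here $d_1,d_2\ge1$. Put $W=(X,M)$, $d=d_1+d_2$, $D_1=T$ and $D_0=1-T$. Potential mediators and outcomes are written $M(t)$ and $Y(t,m)$.

**Assumption 1.** We have $M=M(T)$ and $Y=Y(T,M)$. For all $t,t',m$, the pair $\{Y(t',m),M(t)\}$ is independent of $T$ given $X$, and $Y(t',m)$ is independent of $M(t)$ given $T=t$ and $X$.

Let $f_X$ be the density of $X$, and let $f_t(m\mid x)$ be the density of $M$ given $T=t$ and $X=x$. Define
$$\pi_t(x)=P(T=t\mid X=x),\quad p_t=1/\pi_t,\quad \mu(w)=\mathbb E(Y\mid T=1,W=w),\quad \eta_t=\int\mu f_t\,dm .$$
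Under Assumption 1 and positivity, $\mathbb E\,Y(1,M(t))=\mathbb E\,\eta_t(X)$ (Imai, Keele and Yamamoto, 2010). This is the only use of Assumption 1. We treat two targets at once:
$$\tau=\sum_t c_t\,\mathbb E\,\eta_t(X),\qquad (c_0,c_1)=(1,0)\ \text{ or }\ (-1,1).$$
The first is $\theta_0$ and the second is the natural indirect effect, NIE. Sums over $t$ omit terms with $c_t=0$.

The weight function $\omega=p_1(c_0f_0+c_1f_1)/f_1$ satisfies, for bounded $\varphi$, the balancing identity
$$\mathbb E[T\omega\varphi(W)]=\sum_t c_t\,\mathbb E[D_tp_t\varphi(W)].\tag{2.1}$$
The efficient influence function of Tchetgen Tchetgen and Shpitser (2012) and the efficiency bound are
$$S=T\omega(Y-\mu)+\sum_t c_t\{D_tp_t(\mu-\eta_t)+\eta_t\}-\tau,\qquad V=\mathbb E S^2.\tag{2.2}$$
For the NIE, $S=0$ when $f_0=f_1$ and $\mu$ does not depend on $m$.

### 2.2. Efficient estimation of $\theta_0$ and the indirect effect

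Fix $\alpha,\beta>0$, $d_*\in(d_1,d]$ and $B\ge4$; these constants describe the model in Section 2.3. Partition $[0,1]^d$ into $K$ congruent cubes, and $[0,1]^{d_1}$ into $L=\lceil K^{1/d_*}\rceil^{d_1}$ congruent cubes. Let $v(w)$ and $u(x)$ be the corresponding bases of piecewise polynomials of degree at most $\lceil(\alpha\vee\beta)d\rceil$. Each basis function is supported on one cube, and each basis is orthonormal for Lebesgue measure. Set
$$G_t=\mathbb E[D_tuu^\top],\quad G=\mathbb E[Tvv^\top],\quad \bar p_t=u^\top G_t^{-1}\mathbb E u,$$
$$a=\sum_tc_t\,\mathbb E[D_t\bar p_tv],\qquad b=G^{-1}\mathbb E[TYv].$$
With the quadratic distance, the CIYZ estimator of $\theta_0$ is $a^\top b$ with sample means in place of expectations. We modify it to remove the biases caused by inverting sample matrices and by using the same observations in both factors.

Fix an integer $F\ge2$. Form $J\ge2$ disjoint groups of size $n=(F+2)\lfloor N/\{J(F+2)\}\rfloor$. Split each group into equal folds $0,\dots,F+1$, and let $\mathbb P_l$ denote the mean over fold $l$.

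Let $(\phi,D,R)$ be either $(u,D_t,1)$ or $(v,T,TY)$. Raise every eigenvalue of $\mathbb P_0[D\phi\phi^\top]$ to at least $1/(2B^3)$, and call the inverse of the resulting matrix $\Omega$. Starting from $\vartheta^0=0$, compute
$$\vartheta^l=\vartheta^{l-1}+\Omega\,\mathbb P_l[\phi(R-D\phi^\top\vartheta^{l-1})],\qquad l=1,\dots,F.\tag{2.3}$$
The first choice gives $\hat p_t=u^\top\vartheta^F$ and the second gives $\hat b=\vartheta^F$. Put $\hat a=\sum_tc_t\mathbb P_{F+1}[D_t\hat p_tv]$.

Averaging $(\hat a,\hat b)$ over the $F+2$ cyclic relabelings of the folds in group $j$ gives $(\hat a_j,\hat b_j)$. The proposed estimator is
$$\hat\tau=\frac1{J(J-1)}\sum_{j\ne k}\hat a_j^\top\hat b_k.\tag{2.4}$$
Like the calibration estimator, it is a weighted sum of treated outcomes whose weights do not involve any outcome. The weights may be negative.

### 2.3. Asymptotic properties

The $C^s$ norm is the sum of the supremum norms of the derivatives of order below $s$ and the Hölder seminorms, with exponent $s+1-\lceil s\rceil$, of the highest of these derivatives.

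**Assumption 2.** The functions $f_X,\pi_0,\pi_1,f_0,f_1$ take values in $[1/B,B]$.

**Assumption 3.** $\mathbb E(Y^4\mid T=1,W)\le B$ and $\operatorname{Var}(Y\mid T=1,W)\ge1/B$.

**Assumption 4.** The norms $\|\omega\|_{C^{\alpha d}}$ and $\|\mu\|_{C^{\beta d}}$ are at most $B$. When $c_t\neq0$, so are $\|p_t\|_{C^{\alpha d_*}}$ and $\|\eta_t\|_{C^{\beta d_*}}$. Moreover, $\alpha+\beta>1/2$.

**Assumption 5.** For a fixed $\nu\in(0,1)$, we have $K\to\infty$, $JK\le N^{1-\nu}$, $JL=O(K)$ and $F\ge2/\nu$.

Let $\mathcal P=\mathcal P(B)$ be the set of laws satisfying Assumptions 2–4. The densities need not be smooth, and $V$ may be zero. The choice $d_*=d$ gives functions of $X$ the same smoothness as functions of $W$, and a smaller $d_*$ allows them to be rougher. For $\theta_0$, the smoothness conditions of CIYZ imply Assumption 4 with $\alpha=16$, $\beta=3/2$ and $d_*$ slightly above $d_1$. The bounds on $f_X$ and Assumption 3 are not among their stated conditions. Corollary 2 removes Assumption 3 from the pointwise result.

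We write $\|\cdot\|_p$ for the $L^p(P)$ norm and $|\cdot|$ for the Euclidean or operator norm. The constants in $\lesssim$ and $\asymp$, and all $o(1)$ terms, are uniform over $\mathcal P$, and $N$ is taken large. Put $\gamma=\alpha\wedge\beta$ and
$$K_*=N^{2/(2\alpha+2\beta+1)}\vee N^{1/(2\gamma+1)},\qquad
\varrho_N=\frac{\sqrt{K_*}}N=\begin{cases}N^{-\frac{2(\alpha+\beta)}{2(\alpha+\beta)+1}},&|\alpha-\beta|<1/2,\\[4pt] N^{-\frac{4\gamma+1}{4\gamma+2}},&|\alpha-\beta|\ge1/2.\end{cases}$$
Since $K_*$ is a power of $N$ with exponent below one, $\varrho_N=o(N^{-1/2})$. For small $\nu$, Assumption 5 allows $K_*\lesssim K\lesssim K_*\log N$, with $J=2$ or $J=\lceil\log N\rceil$.

The main theorem rests on two lemmas. Define the projections $\Pi_t\varphi=u^\top G_t^{-1}\mathbb E[D_tu\varphi(W)]$ and $\Pi\varphi=v^\top G^{-1}\mathbb E[Tv\varphi(W)]$, and let
$$\bar\mu=v^\top b,\qquad\bar\omega=v^\top G^{-1}a,\qquad\bar\eta_t=\Pi_t\bar\mu,\qquad\bar\tau=a^\top b.$$
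Let $\bar S$ be (2.2) with $\omega,\mu,p_t,\eta_t,\tau$ replaced by their barred versions, and let $\bar V=\mathbb E\bar S^2$.

**Lemma 1.** *Under Assumptions 2–4, the errors $\bar\omega-\omega$ and $\bar p_t-p_t$ are uniformly $O(K^{-\alpha})$, and the errors $\bar\mu-\mu$ and $\bar\eta_t-\eta_t$ are uniformly $O(K^{-\beta})$. Also, for a constant $C_1$ depending only on the model,*
$$\mathbb E\bar S=0,\qquad|\bar\tau-\tau|\le C_1K^{-\alpha-\beta},\qquad\|\bar S-S\|_2\lesssim K^{-\gamma}.$$

*Proof.* The matrices $G_t$ and $G$ are block diagonal with eigenvalues in $[B^{-3},B^2]$. On each cube, $|u|\lesssim L^{1/2}$ and $|v|\lesssim K^{1/2}$. Hence the projections are bounded in both $L^2$ and $L^\infty$.

Taylor's theorem now gives the bounds for $\bar p_t=\Pi_tp_t$ and $\bar\mu=\Pi\mu$. The bound for $\bar\eta_t$ follows from $\Pi_t\mu=\Pi_t\eta_t$. We have $\bar\omega=\Pi\omega'$ with $\omega'=\sum_tc_t\bar p_t\pi_tf_t/(\pi_1f_1)$. As $\|\omega'-\omega\|_\infty\lesssim K^{-\alpha}$, the bound for $\bar\omega$ follows too.

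The normal equations give $\mathbb E[T\bar\omega(Y-\bar\mu)]=0$ and $\mathbb E\bar\eta_t=\mathbb E[D_t\bar p_t\bar\eta_t]=\mathbb E[D_t\bar p_t\bar\mu]$, so $\mathbb E\bar S=0$. Combining this with (2.1) yields
$$\bar\tau-\tau=\mathbb E[T(\bar\omega-\omega)(\mu-\bar\mu)]+\sum_tc_t\,\mathbb E\big[D_t(\bar p_t-p_t)\{(\bar\mu-\mu)-(\bar\eta_t-\eta_t)\}\big].$$
The remaining claims follow from the uniform bounds. ∎

The second lemma linearizes the group estimates. Let $\mathbb P^{(j)}$ be the mean over group $j$, and define
$$Z^a=\sum_tc_t\{D_t\bar p_t(v-\Pi_tv)+\Pi_tv\}-a,\qquad Z^b=G^{-1}v\,T(Y-\bar\mu).$$
Both have mean zero, and $b^\top Z^a+a^\top Z^b=\bar S$.

**Lemma 2.** *Under Assumptions 2–5, $|\mathbb E\hat a_j-a|+|\mathbb E\hat b_j-b|\lesssim1/N$. For every fixed vector $y$,*
$$\|y^\top(\hat a_j-a-\mathbb P^{(j)}Z^a)\|_4\lesssim|y|\sqrt L/n,\qquad\|y^\top(\hat b_j-b-\mathbb P^{(j)}Z^b)\|_4\lesssim|y|\sqrt K/n.$$

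*Proof.* See Appendix A.1.

Our main theorem identifies the optimal order of the remainder. Here $\mathbb P_N$ is the mean over the full sample.

**Theorem 1.** *Under Assumptions 2–5, the following statements hold for both targets.*

1. *If $K\gtrsim K_*$, then $\|\hat\tau-\tau-\mathbb P_NS\|_2\lesssim\sqrt{K(1+JV)}/N$. In particular, for $J=2$ and $K\asymp K_*$,*
$$\sup_{P\in\mathcal P}\|\hat\tau-\tau-\mathbb P_NS\|_2\lesssim\varrho_N.$$
2. *With the infimum taken over all estimators,*
$$\inf_{\tilde\tau}\sup_{P\in\mathcal P}\|\tilde\tau-\tau-\mathbb P_NS\|_2\gtrsim\varrho_N.$$

*Proof.* See Appendices A.2 and A.4.

The upper bound balances the three terms $K^{-\alpha-\beta}$, $K^{-\gamma}/\sqrt N$ and $\sqrt K/N$. These also form the benchmark remainder of Newey and Robins (2018) for a single regression. Theorem 1 attains that benchmark for the nested mediation functional and shows that both of its regimes are unavoidable. For $\alpha=16$ and $\beta=3/2$ the rate is $N^{-7/8}$.

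The conclusion of CIYZ is recovered under their moment condition.

**Corollary 2.** *Let a fixed law satisfy Assumptions 2 and 4 and $\mathbb E(TY^2)<\infty$. Under Assumption 5, with $J=2$ and $K\asymp K_*$, we have $\sqrt N(\hat\tau-\tau)\xrightarrow{d}\mathcal N(0,V)$.*

Exchanging the treatment labels gives the same results for $\theta_1=\mathbb E\,Y(0,M(1))$ and the pure indirect effect, under the exchanged assumptions. The natural direct effect is a linear combination of these quantities and $\theta_0$, so it inherits the remainder bound.

### 2.4. Nonparametric estimation of the variance

When $V$ is small, the quadratic part of $\hat\tau$ is as important as its linear part, and a variance estimator must account for both. Define
$$U_{jk}=\hat a_j^\top\hat b_k+\hat a_k^\top\hat b_j,\qquad\hat\ell_j=\frac1{J-1}\sum_{k\ne j}U_{jk}-2\hat\tau,\qquad\hat h_{jk}=U_{jk}-2\hat\tau-\hat\ell_j-\hat\ell_k,$$
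$$\hat\sigma_+^2=J^{-2}\sum_j\hat\ell_j^2,\qquad\hat\sigma_2^2=J^{-4}\sum_{j<k}\hat h_{jk}^2,\qquad\hat\sigma^2=\max\{\hat\sigma_+^2-\hat\sigma_2^2,\ \hat\sigma_+^2/2\}.$$
Up to a factor $1+O(1/J)$, $\hat\sigma_+^2$ is the jackknife variance over groups. It counts the quadratic part twice, and subtracting $\hat\sigma_2^2$ corrects this. No further function has to be estimated. Let $\sigma^2=\operatorname{Var}\hat\tau$.

**Theorem 3.** *Suppose that Assumptions 2–5 hold, $K\gtrsim K_*$, $J\to\infty$ and $JL/K\to0$. Then the following statements hold uniformly over $\mathcal P$.*

1. *We have $\sigma^2\asymp V/N+K/N^2$, $\mathbb E\hat\sigma^2\lesssim\sigma^2$ and $\hat\sigma/\sigma\xrightarrow{p}1$.*
2. *We have $(\hat\tau-\mathbb E\hat\tau)/\hat\sigma\xrightarrow{d}\mathcal N(0,1)$. If also $K/K_*\to\infty$, however slowly, then*
$$\sup_{P\in\mathcal P}\sup_{z\in\mathbb R}\left|P\left(\frac{\hat\tau-\tau}{\hat\sigma}\le z\right)-\Phi(z)\right|\longrightarrow0.$$
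3. *Along any sequence of laws with $NV/K\to\infty$, we have $\hat\tau-\tau=\mathbb P_NS+o_p(\sqrt{V/N})$ and $N\hat\sigma^2/V\xrightarrow{p}1$.*

*Proof.* See Appendix A.3.

Thus, when $K/K_*\to\infty$, the Wald test of no indirect effect has asymptotically exact size on the entire null hypothesis. The correction is needed for this. If $V=0$, the proof shows that $\hat\sigma_+^2/\sigma^2\to2$, so a nominal 5% test based on the jackknife has limiting size about 0.56%.

The eigenvalue threshold in $\Omega$ is inactive with probability tending to one (Appendix A.1). This test therefore does not require knowledge of $B$.

## 3. Optimality of the Proposed Methodology

In this section we show that the term added to $\sqrt{V/N}$ in Theorem 3 is intrinsic to the problem. Fix $q\in(0,1/2)$. A sequence of intervals $I_N$ is *honest* if $\liminf_N\inf_{P\in\mathcal P}P(\tau\in I_N)\ge1-q$. We write $|I_N|$ for the length.

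**Corollary 4.** *In Theorem 3 take $K\asymp K_*$. Then the interval $\hat\tau\pm\{\Phi^{-1}(1-q/2)\hat\sigma+C_1K^{-\alpha-\beta}\}$ is honest. Its expected length is $\lesssim\sqrt{V/N}+\varrho_N$ at every $P\in\mathcal P$.*

*Proof.* By Lemmas 1 and 2, $|\mathbb E\hat\tau-\tau|\le C_1K^{-\alpha-\beta}+O(1/N)$. Since $1/N=o(\sigma)$ and $K^{-\alpha-\beta}\lesssim\varrho_N$, both claims follow from Theorem 3. ∎

When $\alpha=\beta=\gamma$, let $\mathcal P^\circ$ consist of the laws in $\mathcal P(B/2)$ for which $\pi_1,f_0,f_1$ have $C^{\gamma d}$ norm at most $B$. These laws have smooth treatment and mediator models and lie in the interior of $\mathcal P$. They include laws with $V=0$ for the NIE.

**Theorem 5.** *Let $I_N$ be any honest sequence of intervals.*

1. *If $\alpha=\beta$, then*
$$\liminf_{N\to\infty}\ \inf_{P\in\mathcal P^\circ}\frac{\mathbb E_P|I_N|}{\sqrt{V(P)/N}+\varrho_N}>0.$$
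2. *If $\tau$ is the NIE and $|\alpha-\beta|<1/2$, there are laws $P_N\in\mathcal P$ with $\sqrt{V(P_N)/N}=o(\varrho_N)$ and $\mathbb E_{P_N}|I_N|\gtrsim\varrho_N$.*

*Proof.* See Appendix A.4.

Part 1 is a bound at each law, and Corollary 4 attains it at all these laws simultaneously. With $s=\gamma d$, the optimal length is therefore of order
$$\sqrt{V/N}+N^{-4s/(4s+d)}.$$
The length $\sqrt{V/N}$ suggested by the efficiency bound is attainable in order exactly when $V\gtrsim N^{-(4s-d)/(4s+d)}$. For example, if $s=d/2$, it is attainable down to $V\asymp N^{-1/3}$. Below that level the optimal length is of order $N^{-2/3}$.

## 4. Concluding remarks

We have determined the optimal order of the remainder in efficient mediation analysis and shown that normal inference remains valid as the efficiency bound tends to zero. The results concern the debiased estimator (2.4), and we do not claim them for the unmodified calibration weights. The tuning uses lower bounds on the smoothness. When $|\alpha-\beta|\ge1/2$, our remainder is optimal and our intervals are valid, but we have not shown that their length is optimal near $V=0$.

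## Appendix: Proofs

### A.1. Proof of Lemma 2

Let $\bar\xi$ be the centered mean of $n'\asymp n$ independent copies of $\xi$. Expanding the fourth power gives
$$\|\bar\xi\|_4\lesssim n^{-1/2}\|\xi\|_2+n^{-3/4}\|\xi\|_4.\tag{A.1}$$
In particular, $\|\bar\xi\|_4\lesssim\rho/\sqrt n$ if $\|\xi\|_2\lesssim\rho$ and $\|\xi\|_4\lesssim K^{1/4}\rho$.

*Step 1: preliminary bounds.* Consider either choice of $(\phi,D,R)$. Let $Q\in\{L,K\}$ be its number of cubes, and let $\kappa=\sqrt{Q/n}$. By Assumption 5, $\kappa^F\lesssim1/N$. A subscript $A$ denotes the block belonging to cube $A$. Put
$$G_\phi=\mathbb E[D\phi\phi^\top],\qquad\vartheta=G_\phi^{-1}\mathbb E[R\phi],\qquad Z=G_\phi^{-1}\phi(R-D\phi^\top\vartheta),$$
$$\Delta_l=\mathbb P_l[D\phi\phi^\top]-G_\phi,\qquad H=I-\Omega G_\phi,\qquad e^l=\vartheta^l-\vartheta.$$
Then $\mathbb EZ=0$ and $|\vartheta_A|\lesssim Q^{-1/2}$, and $|\Omega|$ and $|H|$ are bounded.

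Rosenthal's inequality gives $\||\Delta_{0,A}|\|_p\lesssim\kappa$ for each fixed $p$. Raising eigenvalues is the Frobenius projection onto a convex set containing $G_{\phi,A}$, so it does not increase the Frobenius distance to that matrix. Since $H=\Omega(\Omega^{-1}-G_\phi)$, it follows that $\||H_A|\|_p\lesssim\kappa$. The probability that any eigenvalue is raised in any group is $O(JK\kappa^p)$, which tends to zero for large $p$.

For fixed vectors $y,y'$, (A.1) gives
$$\|y^\top\mathbb P_lZ\|_4\lesssim|y|/\sqrt n,\qquad\|y^\top\Delta_ly'\|_4\lesssim\kappa\Big(\sum_A|y_A|^2|y'_A|^2\Big)^{1/2}.\tag{A.2}$$
For the first bound, use $\mathbb E(y^\top\phi)^4\lesssim Q|y|^4$ and the conditional fourth moment of $R$. For the second, $|D(y^\top\phi)(y'^\top\phi)|\lesssim Q|y_A||y'_A|$ on cube $A$, which has probability $O(1/Q)$.

*Step 2: the iteration.* By (2.3),
$$e^l=He^{l-1}+(I-H)\mathbb P_lZ-\Omega\Delta_le^{l-1},\qquad e^0=-\vartheta.\tag{A.3}$$
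Fold $l$ is independent of $(\Omega,e^{l-1})$. Because $\kappa Q^{-1/2}=n^{-1/2}$, (A.2) and induction give
$$\||e^l_A|\|_4\lesssim n^{-1/2},\qquad1\le l\le F.\tag{A.4}$$
Solving (A.3),
$$e^F-\mathbb P_FZ=-H^F\vartheta-H\mathbb P_FZ+\sum_{l<F}H^{F-l}(I-H)\mathbb P_lZ-\sum_{l\le F}H^{F-l}\Omega\Delta_le^{l-1}.$$
Only the first term has nonzero mean, and $\||H^F\vartheta|\|_4\lesssim\kappa^F\lesssim1/N$. Thus $|\mathbb Ee^F|\lesssim1/N$.

For each other term, condition on the earlier folds and apply (A.2), followed by Minkowski's inequality
$$\Big\|\Big(\sum_Ax_A^2\Big)^{1/2}\Big\|_4\le\Big(\sum_A\|x_A\|_4^2\Big)^{1/2}.$$
Every term containing $Z$ has a factor $H$, so its inner product with $y$ has $L^4$ norm $O(\kappa|y|/\sqrt n)$. The last sum obeys the same bound because $\||H_A|^{F-l}|e_A^{l-1}|\|_4\lesssim n^{-1/2}$. This follows from (A.4) for $l\ge2$, and from $F\ge2$ for $l=1$. Hence
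$$\|y^\top(e^F-\mathbb P_FZ)\|_4\lesssim|y|\sqrt Q/n.\tag{A.5}$$
Cyclic averaging turns $\mathbb P_F$ into $\mathbb P^{(j)}$. This proves the claims for $\hat b_j$.

*Step 3: the vector $\hat a_j$.* Write $\hat p_t-\bar p_t=u^\top e$, $\varphi=y^\top v$ and $y'=\mathbb E[D_t\varphi u]$, so that $|y'|\lesssim|y|$. Then
$$\mathbb P_{F+1}[D_t\hat p_t\varphi]-\mathbb E[D_t\bar p_t\varphi]=(\mathbb P_{F+1}-\mathbb E)[D_t\bar p_t\varphi]+y'^\top e+(\mathbb P_{F+1}-\mathbb E)[D_t\varphi u^\top]e.$$
The mean of the right side is $y'^\top\mathbb Ee=O(|y|/N)$. By (A.5), $y'^\top e$ equals $\mathbb P_F[(1-D_t\bar p_t)\Pi_t\varphi]$ up to an $L^4$ error $O(|y|\sqrt L/n)$.

By (A.4), $\|u(x)^\top e\|_4\lesssim\sqrt{L/n}$ for each $x$. Applying (A.1) conditionally on $e$ therefore bounds the fourth moment of the last term by a constant times
$$(L/n)^2(n^{-2}+Kn^{-3})|y|^4\lesssim L^2|y|^4/n^4.$$
Summing over $t$ and averaging cyclically completes the proof. ∎

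### A.2. Proofs of Theorem 1(1) and Corollary 2

Let $\xi_j=\hat a_j-\mathbb E\hat a_j$ and $\zeta_j=\hat b_j-\mathbb E\hat b_j$, and put
$$\ell_j=(\mathbb E\hat a_j)^\top\zeta_j+(\mathbb E\hat b_j)^\top\xi_j,\qquad h_{jk}=\xi_j^\top\zeta_k+\xi_k^\top\zeta_j.$$
We have the orthogonal decomposition
$$\hat\tau-\mathbb E\hat\tau=\frac1J\sum_j\ell_j+\frac1{J(J-1)}\sum_{j<k}h_{jk}.\tag{A.6}$$
The variances of its two parts are $\sigma_1^2=\mathbb E\ell_1^2/J$ and $\sigma_2^2=\mathbb Eh_{12}^2/\{2J(J-1)\}$.

The variable $y^\top Z^a$ has $L^2$ norm $O(|y|)$ and supremum norm $O(\sqrt K|y|)$. Thus (A.1), (A.2) and Lemma 2 give
$$\|y^\top\xi_j\|_4+\|y^\top\zeta_j\|_4\lesssim|y|/\sqrt n.\tag{A.7}$$
The vectors have dimension of order $K$, so conditioning on one group gives $\|h_{12}\|_4\lesssim\sqrt K/n$. Since $|a|,|b|\lesssim1$, Lemma 2 also gives $|\mathbb E\hat\tau-\bar\tau|\lesssim1/N$ and
$$\|\ell_j-\mathbb P^{(j)}\bar S\|_4\lesssim(|a|\sqrt K+\sqrt L)/n.\tag{A.8}$$
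The differences in (A.8) are independent and centered. Omitting the $O(J)$ unused observations changes $\mathbb P_NS$ by $O(\sqrt J/N)$ in $L^2$. Together with Lemma 1, these facts yield
$$\|\hat\tau-\tau-\mathbb P_NS\|_2\lesssim K^{-\alpha-\beta}+\frac{K^{-\gamma}}{\sqrt N}+\frac{\sqrt K}N+\frac{\sqrt J(|a|\sqrt K+\sqrt L)}N.\tag{A.9}$$
For $K\gtrsim K_*$, the first two terms are $O(\sqrt K/N)$. This proves the bound for $J=2$ without using the lower bound on $\operatorname{Var}(Y\mid T=1,W)$. Using that lower bound, we get
$$|a|^2\lesssim\mathbb E[T\bar\omega^2]\lesssim\bar V,\qquad|\bar V^{1/2}-V^{1/2}|\lesssim K^{-\gamma}\lesssim\sqrt{K/N}.\tag{A.10}$$
Substitution in (A.9) proves Theorem 1(1). ∎

For Corollary 2, let $Y''$ be $(Y-\mu)\mathbf 1\{|Y-\mu|>C\}$ minus its conditional mean given $T=1$ and $W$. On $T=1$, the outcome $Y-Y''$ is bounded and has regression function $\mu$. Its remainder is therefore $O(\varrho_N)$ for each fixed $C$.

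Both $\hat\tau$ and $S$ are linear in the outcome. Let $\hat b_j''$ be computed from $R=TY''$, for which $\vartheta=0$. Taking second moments in (A.3) gives
$$\mathbb E|\hat b''_{j,A}|^2\lesssim(K/n)\,\mathbb E[R^2\mathbf 1\{W\in A\}].$$
Given all treatments, covariates and mediators, these blocks are independent and centered. Also, $\mathbb E|\hat a_{j,A}|^2\lesssim1/K$, by (A.7), Lemma 2 and $a=\mathbb E[T\bar\omega v]$. Hence $\mathbb E(\hat a_1^\top\hat b_2'')^2\lesssim\mathbb ER^2/N$, with a constant free of $C$. The second moment of $\mathbb P_N[\omega R]$ has the same bound. Letting $N\to\infty$ and then $C\to\infty$ shows that $\sqrt N(\hat\tau-\tau-\mathbb P_NS)\to0$ in $L^2$. ∎

### A.3. Proof of Theorem 3

It suffices to argue along an arbitrary sequence of laws in $\mathcal P$.

*Step 1: the size of the variance.* By Lemma 2, $n\operatorname{Cov}(\xi_1,\zeta_1)$ and the two marginal covariance matrices, also multiplied by $n$, differ by $o(1)$ in operator norm from the corresponding matrices for $(Z^a,Z^b)$. The latter are bounded. The cross-covariance of $Z^a$ and $Z^b$ has norm $O(K^{-\beta})$, because $Z^a$ is a function of $(T,W)$ and $\mathbb E(Z^b\mid T,W)=G^{-1}vT(\mu-\bar\mu)$. Expanding $h_{12}^2$ gives
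$$n^2\,\mathbb Eh_{12}^2=2\operatorname{tr}\{\operatorname{Cov}(Z^a)\operatorname{Cov}(Z^b)\}+o(K).$$

By Assumption 3, the eigenvalues of $\operatorname{Cov}(Z^b)$ are bounded away from zero. The vectors $y$ with $\Pi_0(y^\top v)=\Pi_1(y^\top v)=0$ form a subspace of codimension $O(L)=o(K)$. On it, $y^\top Z^a=\sum_tc_tD_t\bar p_t\,y^\top v$, whose variance is $\gtrsim|y|^2$ because $\bar p_t\ge1/2$. Therefore $\operatorname{tr}\operatorname{Cov}(Z^a)\asymp K$, and $\sigma_2\asymp\sqrt K/N$.

Next, (A.8), (A.10), $JK=o(N)$ and $JL=o(K)$ give
$$\sigma_1=(1+o(1))\sqrt{\bar V/N}+o(\sqrt K/N).$$
Thus $\sigma^2\asymp\bar V/N+K/N^2\asymp V/N+K/N^2$. If $NV/K\to\infty$, then $N\sigma^2/V\to1$ by (A.10), and the expansion in part 3 follows from Theorem 1(1).

*Step 2: moment bounds.* Write $\bar S=T\bar\omega(Y-\mu)+\mathbb E(\bar S\mid T,W)$. Both $\bar\omega$ and the second term are bounded, so Assumption 3 gives $\mathbb E\bar S^4\lesssim\bar V$. By (A.1) and (A.8),
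$$\|\ell_1\|_4\lesssim\sqrt{\bar V/n}+\bar V^{1/4}n^{-3/4}+\sqrt L/n\lesssim\sqrt{\bar V/n}+\sqrt L/n\lesssim\sqrt J\,\sigma.$$
If $\varphi_2$ is any square-integrable function of group 2, (A.7) gives $|\mathbb E[\xi_2\varphi_2]|+|\mathbb E[\zeta_2\varphi_2]|\lesssim\|\varphi_2\|_2/\sqrt n$. A second application of (A.7) gives
$$\|\mathbb E(h_{12}\varphi_2\mid\text{group }1)\|_2\lesssim\|\varphi_2\|_2/n.$$

Now divide the statistics by $\sigma$, so that $\sigma=1$ and the last bound becomes $JK^{-1/2}\|\varphi_2\|_2$. For $k\notin\{i,j\}$, let $\Gamma_j=\mathbb E(h_{jk}\ell_k\mid\text{group }j)$ and $\Gamma_{ij}=\mathbb E(h_{ik}h_{jk}\mid\text{groups }i,j)$. We have shown that
$$\mathbb E\ell_1^4\lesssim J^2,\qquad\mathbb Eh_{12}^4\lesssim J^4,\qquad\mathbb E\Gamma_1^2\lesssim J^3/K,\qquad\mathbb E\Gamma_{12}^2\lesssim J^4/K.\tag{A.11}$$

*Step 3: normality.* The right side of (A.6) is the sum of the martingale differences
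$$d_k=\ell_k/J+\{J(J-1)\}^{-1}\sum_{j<k}h_{jk}.$$
By (A.11), $\sum_k\mathbb Ed_k^4\lesssim1/J$. The sum of the conditional variances has mean one. Its random part consists of the $\Gamma_j$, with coefficients $O(J^{-2})$, and the $\Gamma_{ij}$, with coefficients $O(J^{-3})$.

The $\Gamma_{ij}$ with $i<j$ are uncorrelated, and $\mathbb E\Gamma_{jj}^2\le\mathbb Eh_{12}^4$. So (A.11) bounds the variance of this sum by $O(1/K+1/J)$. A martingale array whose summed fourth moments tend to zero, and whose summed conditional variances tend to one in probability, has a standard normal limit (Hall and Heyde, 1980, Corollary 3.1). Hence $\hat\tau-\mathbb E\hat\tau\xrightarrow{d}\mathcal N(0,1)$.

*Step 4: the variance estimator.* Put $h_{j\cdot}=(J-1)^{-1}\sum_{k\ne j}h_{jk}$. Since $U_{jk}=2\mathbb E\hat\tau+\ell_j+\ell_k+h_{jk}$,
$$\|\hat\ell_j-\ell_j-h_{j\cdot}\|_2\lesssim1,\qquad\|\hat h_{jk}-h_{jk}\|_2\lesssim\sqrt J.$$
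Up to $L^1$ errors $O(J^{-1/2})$, the statistics $\hat\sigma_+^2$ and $\hat\sigma_2^2$ therefore equal
$$J^{-2}\sum_j(\ell_j+h_{j\cdot})^2\qquad\text{and}\qquad J^{-4}\sum_{j<k}h_{jk}^2.$$
Their means are $\sigma_1^2+2\sigma_2^2$ and $\sigma_2^2+o(1)$. Each is a linear combination, with bounded coefficients, of averages over distinct indices of the kernels
$$\ell_1^2/J,\qquad h_{12}^2/J^2,\qquad\ell_1h_{12}/J,\qquad h_{12}h_{13}/J.$$

By the Hoeffding decomposition, the variance of such an average with kernel $\varphi$ is
$$\lesssim\sum_{E\ne\emptyset}J^{-|E|}\operatorname{Var}\mathbb E(\varphi\mid\text{groups in }E),$$
where $E$ runs over subsets of the kernel's arguments. For the first two kernels this is $O(1/J)$. For the last two, the only nonzero conditional means over proper subsets are $\Gamma_2/J$ and $\Gamma_{23}/J$, and (A.11) gives $O(1/K+1/J)$.

Thus $\hat\sigma_+^2=1+\sigma_2^2+o_p(1)$ and $\hat\sigma_2^2=\sigma_2^2+o_p(1)$. As $\sigma_2\le1$, we obtain $\hat\sigma^2\to1$ in probability. Also, $\mathbb E\hat\sigma^2\le\mathbb E\hat\sigma_+^2\lesssim1$.

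Finally, on the original scale the bias is $O(K^{-\alpha-\beta}+1/N)$, which is $o(\sigma)$ when $K/K_*\to\infty$. All three parts follow. ∎

### A.4. Proofs of Theorems 1(2) and 5

*A family of perturbations.* Take $P\in\mathcal P(B/2)$. There is a uniformly bounded function $\chi(Y,W)$ with
$$\mathbb E(\chi\mid T=1,W)=0,\qquad\mathbb E(Y\chi\mid T=1,W)=1.$$
To obtain it, truncate $Y-\mu$ at a large constant, center it conditionally, and divide by its conditional covariance with $Y$. Assumption 3 keeps this covariance away from zero.

For uniformly small functions $g_0,g_1$ of $w$ with $\int g_0\,dm=0$, define
$$dP_g/dP=1+Tg_1\chi+(1-T)g_0/f_0.$$
This replaces $\mu$ by $\mu+g_1$ and $f_0$ by $f_0+g_0$. It leaves $f_X,\pi_t,f_1$ unchanged and preserves Assumptions 2 and 3 with constant $B$. Direct integration gives
$$\tau(P_g)-\tau(P)=\mathbb E_{P_g}S_P+c_0\int f_Xg_0g_1,\tag{A.12}$$
$$\mathbb E_{P_g}S_P=\int f_X\{(c_0f_0+c_1f_1)g_1+c_0(\mu-\eta_0)g_0\}.\tag{A.13}$$

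Choose a smooth $\psi$, compactly supported in the open unit cube, with $\int\psi^2=1$ and $\int\psi\,m_1^i\,dm_1=0$ for $0\le i\le(\alpha\vee\beta)d$. A normalized high-order $m_1$-derivative of a bump function will do. Let $\psi_A$ be its copy on cube $A$, with the same height. For independent uniform signs $\lambda_A$, put $\Psi_\lambda=\sum_A\lambda_A\psi_A$. Then $\int\Psi_\lambda^2=1$ and $\|\Psi_\lambda\|_{C^s}\lesssim K^{s/d}$. Below, $\varepsilon$ is a small fixed constant.

*Proof of Theorem 1(2) when $|\alpha-\beta|<1/2$.* Let $P_*$ make $W$ uniform, $T$ a fair coin and $Y$ a uniform sign, all independent. Take $\chi=Y$ and $K\asymp K_*$. Define $P_\lambda^\pm$ by perturbing $P_*$ with
$$g_1=\varepsilon K^{-\beta}\Psi_\lambda,\qquad g_0=\pm\varepsilon K^{-\alpha}\Psi_\lambda.$$
Then $\omega=2(c_0+c_1)+2c_0g_0$, $\mu=g_1$, $\eta_1=0$ and $\eta_0=\int g_0g_1\,dm$. These laws therefore belong to $\mathcal P$. Their targets are $\pm c_0\Delta$, where $\Delta=\varepsilon^2K^{-\alpha-\beta}\asymp\varepsilon^2\varrho_N$.

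We bound the distance between the two mixtures over $\lambda$. Condition on the treatment and the cube of every observation; these have the same distribution under all the laws. Let $N_{tA}$ count the observations in cube $A$ with $T=t$. Relative to $P_*$, write the likelihood ratios of the treated and control observations in $A$ as $E_1+\lambda_AO_1$ and $E_0\pm\lambda_AO_0$. Averaging their product over $\lambda_A$ gives $E_0E_1\pm O_0O_1$.

Under either sign, the $\chi^2$ divergence from the law with density $E_0E_1$ is $\mathbb E_*(O_0^2/E_0)\,\mathbb E_*(O_1^2/E_1)$. We have
$$O_t^2/E_t\le\big(\sqrt{E_t+O_t}-\sqrt{E_t-O_t}\big)^2.$$
Subadditivity of squared Hellinger distance bounds the divergence by a constant times $\varepsilon^4N_{0A}N_{1A}K^{-2\alpha-2\beta}$.

Kullback–Leibler divergence is at most $\chi^2$ divergence and adds over cubes, and $\mathbb EN_{0A}N_{1A}\le N^2/K^2$. Each mixture is thus within Kullback–Leibler divergence
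$$O(\varepsilon^4N^2K^{-1-2\alpha-2\beta})=O(\varepsilon^4)$$
of a common law. By Pinsker's inequality, their total variation distance is $O(\varepsilon^2)$.

Write $S_*=S_{P_*}$. For $P=P_\lambda^\pm$, we have $\|S_P-S_*\|_\infty\lesssim K^{-\gamma}$, and $\mathbb E_PS_*=0$ by (A.13). Since $|\alpha-\beta|<1/2$ implies $K^{-\gamma}/\sqrt N=o(\Delta)$, under $P$ we have
$$\tau(P)+\mathbb P_NS_P=\mathbb P_NS_*\pm c_0\Delta+o_p(\Delta).$$
The sign of $\tilde\tau-\mathbb P_NS_*$ is a test between the two mixtures, and its two error probabilities sum to at least $1-O(\varepsilon^2)$. Hence, under some $P_\lambda^\pm$, the remainder of $\tilde\tau$ exceeds $\Delta/2$ in absolute value with probability at least $1/4$. ∎

*Proof of Theorem 1(2) when $|\alpha-\beta|\ge1/2$.* Now $K\asymp N^{1/(2\gamma+1)}$. Perturb $P_*$ only in the rougher function. If $\beta<\alpha$, take $g_1=\varepsilon K^{-\gamma}\Psi_\lambda$, $g_0=0$ and $\Xi=1-2T$. Otherwise take $g_0=\varepsilon K^{-\gamma}\Psi_\lambda$, $g_1=0$ and $\Xi=TY$. The resulting laws $P_\lambda$ lie in $\mathcal P$ and have $\tau=0$. By (2.2),
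$$\mathbb P_NS_{P_\lambda}=\mathbb P_NS_*+\sum_A\lambda_AR_A,\qquad R_A=2c_0\varepsilon K^{-\gamma}\,\mathbb P_N[\psi_A\Xi].$$

The sample likelihood ratio is $\prod_A\mathcal L_A^{\lambda_A}$, where $\mathcal L_A^\pm$ involves only observations in $A$. Given the cube memberships, the factors are independent with mean one under $P_*$. The signs are independent under the posterior, with variances $4\mathcal L_A^+\mathcal L_A^-/(\mathcal L_A^++\mathcal L_A^-)^2$. The Bayes risk for predicting $\tau+\mathbb P_NS_{P_\lambda}$ is therefore
$$\sum_A\mathbb E_*\!\left[R_A^2\,\frac{2\mathcal L_A^+\mathcal L_A^-}{\mathcal L_A^++\mathcal L_A^-}\right]\ge\sum_A\mathbb E_*\big[R_A^2\,(1-|\mathcal L_A^+-1|-|\mathcal L_A^--1|)\big].$$

We have
$$\mathbb E_*(\mathcal L_A^\pm-1)^2\le(1+\varepsilon^2K^{-2\gamma-1})^N-1\lesssim\varepsilon^2.$$
Since $K\le N$, expanding the fourth moment gives
$$(\mathbb E_*R_A^4)^{1/2}\lesssim\mathbb E_*R_A^2\asymp\varepsilon^2K^{-2\gamma-1}/N.$$
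For small $\varepsilon$, the Cauchy–Schwarz inequality bounds the Bayes risk below by a constant times $\varepsilon^2K^{-2\gamma}/N\asymp\varepsilon^2\varrho_N^2$. ∎

*Proof of Theorem 5.* For part 2, use the laws $P_\lambda^\pm$. For the NIE we have $S_*=0$, so these laws satisfy $V/N\lesssim K^{-2\gamma}/N=o(\varrho_N^2)$. Under either mixture, an honest interval contains both $\Delta$ and $-\Delta$ with probability at least $1-2q-O(\varepsilon^2)-o(1)$. Its expected length is thus $\gtrsim\varrho_N$ under one of the laws.

For part 1, fix $P\in\mathcal P^\circ$. All the following bounds are uniform in $P$. If $g_0$ and $g_1$ have small $C^{\gamma d}$ norms, then $P_g\in\mathcal P$. Indeed, $\omega$ changes by $c_0p_1g_0/f_1$, and each $\eta_t$ changes by an integral over $m$ of products of $C^{\gamma d}$ functions, each product containing $g_0$ or $g_1$.

Suppose that a mixture of laws $P_g^N$ is within total variation distance $(1-2q)/2$ of $P^N$, and that $|\tau(P_g)-\tau(P)|\ge\Delta$ with prior probability $1-o(1)$. Under $P$, an honest interval then contains both $\tau(P)$ and a point at distance at least $\Delta$ from it, with probability at least $(1-2q)/2-o(1)$. Hence $\mathbb E_P|I_N|\gtrsim\Delta$. We apply this observation twice.

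First take $g_0=g_1=\varepsilon K^{-\gamma}\Psi_\lambda$ with $K\asymp N^{2/(4\gamma+1)}$. The last term of (A.12) is at least $\varepsilon^2K^{-2\gamma}/B$ in absolute value. By Taylor's theorem in $m_1$ and the vanishing moments of $\psi$, (A.13) is a signed sum of $K$ terms of size $O(K^{-2\gamma-1})$. It is therefore $o_p(K^{-2\gamma})$ under the prior.

The inner product in $L^2(P)$ of the likelihood ratios for $\lambda$ and $\lambda'$ is $1+\sum_A\lambda_A\lambda_A'w_A$, where $0\le w_A\lesssim\varepsilon^2K^{-2\gamma-1}$. The $\chi^2$ divergence of the mixture from $P^N$ is consequently at most
$$\prod_A\cosh(Nw_A)-1\le\exp\{O(\varepsilon^4N^2K^{-4\gamma-1})\}-1=O(\varepsilon^4).$$
This gives $\mathbb E_P|I_N|\gtrsim K^{-2\gamma}\asymp\varrho_N$.

Second, put $V_*=\|\omega\|_2^2+\|\mu-\eta_0\|_2^2$. Then $V\lesssim V_*$. For $\theta_0$, this holds because $\omega$ is bounded below. For the NIE, it follows from (2.2) and $\eta_1-\eta_0=\int(\mu-\eta_0)f_1\,dm$.

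If $NV_*<1$, then $\sqrt{V/N}\lesssim\varrho_N$ and the first bound suffices. Otherwise take
$$\rho=\varepsilon/\sqrt{NV_*}\le\varepsilon,\qquad g_1=\rho\,\omega,\qquad g_0=\rho\,c_0f_0(\mu-\eta_0).$$
The $\chi^2$ divergence of $P_g^N$ from $P^N$ is $O(\varepsilon^2)$. By (A.12) and (A.13),
$$\tau(P_g)-\tau(P)=\rho\,\mathbb E[T\omega^2]+\rho\int f_Xf_0(\mu-\eta_0)^2+O(\rho^2V_*)\gtrsim\rho V_*.$$
Hence $\mathbb E_P|I_N|\gtrsim\sqrt{V_*/N}\gtrsim\sqrt{V/N}$, which completes the proof. ∎

## References

Bei, X. and Navjeevan, M. (2026). Inference under first-order degeneracy. arXiv:2602.07377.

Cattaneo, M. D., Crump, R. K. and Jansson, M. (2014). Small bandwidth asymptotics for density-weighted average derivatives. *Econometric Theory* 30, 176–200.

Chan, K. C. G., Imai, K., Yam, S. C. P. and Zhang, Z. (2016). Efficient nonparametric estimation of causal mediation effects. arXiv:1601.03501.

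Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Annals of Statistics* 9, 586–596.

Farbmacher, H., Huber, M., Lafférs, L., Langen, H. and Spindler, M. (2022). Causal mediation analysis with double machine learning. *Econometrics Journal* 25, 277–300.

Goodman, L. A. (1960). On the exact variance of products. *Journal of the American Statistical Association* 55, 708–713.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *Journal of Multivariate Analysis* 14, 1–16.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

He, Y., Song, P. X.-K. and Xu, G. (2024). Adaptive bootstrap tests for composite null hypotheses in the mediation pathway analysis. *Journal of the Royal Statistical Society, Series B* 86, 411–434.

Imai, K., Keele, L. and Yamamoto, T. (2010). Identification, inference and sensitivity analysis for causal mediation effects. *Statistical Science* 25, 51–71.

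Kawato, K. (2025). Balancing weights for causal mediation analysis. arXiv:2512.09337.

Le Minh, T. (2026). Uniform inference for U-statistics of exchangeable arrays under degeneracy. arXiv:2611.11388.

Lin, Y., Guo, Z., Sun, B. and Lin, Z. (2023). Testing high-dimensional mediation effect with arbitrary exposure-mediator coefficients. arXiv:2310.05539.

Liu, C. and Ghassami, A. (2024). Bias-targeted nonparametric balancing for stable causal mediation analysis. arXiv:2404.00735.

Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Miles, C. H. and Chambaz, A. (2021). Optimal tests of the composite null hypothesis arising in mediation analysis. arXiv:2107.07575.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

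Pearl, J. (2001). Direct and indirect effects. *Proceedings of the Seventeenth Conference on Uncertainty in Artificial Intelligence*, 411–420.

Robins, J. M. and Greenland, S. (1992). Identifiability and exchangeability for direct and indirect effects. *Epidemiology* 3, 143–155.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2016). Asymptotic normality of quadratic estimators. *Stochastic Processes and their Applications* 126, 3733–3759.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3, 1305–1321.

Tan, W., Li, B. and Xue, L. (2026). A unified framework for nonlinear mediation analysis of random objects. arXiv:2603.29058.

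Tchetgen Tchetgen, E. J. and Shpitser, I. (2012). Semiparametric theory for causal mediation analysis: efficiency bounds, multiple robustness and sensitivity analysis. *Annals of Statistics* 40, 1816–1845.

Xu, S., Liu, L. and Liu, Z. (2022). DeepMed: semiparametric causal mediation analysis with debiased deep learning. *Advances in Neural Information Processing Systems* 35.
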